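# Pessimistic Batched Hedge: Equilibrium Learning in $\tilde\Theta(\varepsilon^{-1/2})$ Rounds of Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-Nash equilibrium of an $n\times n$ zero-sum game can be learned from $\tilde O(n/\varepsilon^2)$ payoff queries, provided that later queries depend on earlier answers. We determine how many rounds of queries this takes. Our algorithm, pessimistic batched Hedge (PBH), treats each batch as an offline dataset and chooses its update pessimistically. The batch then only has to cover one unknown regularized equilibrium. For every $\varepsilon\ge n^{-1/2}$, PBH uses $\tilde O(\varepsilon^{-1/2})$ rounds and $\tilde O(n/\varepsilon^2)$ queries, even with noisy payoffs. The best earlier bounds known to us are $\tilde O(\varepsilon^{-1})$ rounds in this model and $\tilde O(\varepsilon^{-2/3})$ rounds with exact matrix-vector products. We also prove that any algorithm with at most $c\,\varepsilon^{-1/2}$ rounds must query a constant fraction of the matrix, even with exact payoffs.

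## 1 Introduction

The payoffs of a large game are often obtained from simulations or experiments, which are run in batches. A fully sequential learner needs only $\tilde O(n/\varepsilon^2)$ payoff evaluations to solve a zero-sum game with $n$ actions per player (Grigoriadis and Khachiyan, 1995). Its cost grows with the number of actions and not with the number of action pairs, but it waits for new data $\tilde O(\varepsilon^{-2})$ times.

Offline learning, with a single dataset, is the opposite extreme. Zhong et al. (2022) give each player a separate pessimistic estimate of the game. They show that the resulting error is controlled by the *relative uncertainty*, which is the uncertainty along unilateral deviations from one true equilibrium. In a matrix game these deviations are the rows and columns that the equilibrium uses. A learner who commissions datasets does not know where these rows and columns are. This leads to two questions which, as far as we know, have not been answered.

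> (i) How many rounds of data collection are needed to avoid paying for all $n^2$ action pairs?
>
> (ii) Can that number of rounds be attained with the optimal number of samples?

We answer both questions with three results.

- For any fixed $\delta>0$, PBH finds an $\varepsilon$-Nash equilibrium in $O(\varepsilon^{-1/2})$ rounds with $O(n^{1+\delta}\varepsilon^{-5/2})$ exact queries (Theorem 3.4).
- With a multilevel design, PBH uses $\tilde O(\varepsilon^{-1/2})$ rounds and $\tilde O(n/\varepsilon^2)$ noisy queries whenever $\varepsilon\ge n^{-2/3}$ (Theorem 4.2). Both versions run in polynomial time.
- With $r\le c\min\{\varepsilon^{-1/2},n\}$ rounds, every algorithm needs $\Omega(n^2)$ exact queries, and $\Omega(n^2/(r^4\varepsilon^2))$ noisy ones (Theorem 5.1).

The round complexity is therefore $\tilde\Theta(\varepsilon^{-1/2})$ throughout the range $\varepsilon\ge n^{-1/2}$, which is the range where $n/\varepsilon^2$ is at most the size of the matrix.

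### 1.1 Related Work

**Sublinear algorithms for games.** The method of Grigoriadis and Khachiyan (1995) was extended by Clarkson et al. (2012). Fearnley and Savani (2016) study payoff queries in bimatrix games. Stochastic mirror-prox (Juditsky et al., 2011) with minibatches uses $\tilde O(n/\varepsilon^2)$ queries in $\tilde O(\varepsilon^{-1})$ rounds, the best earlier bound we know in our model.

**Pessimism.** Our starting point is the principle that a pessimistic learner pays only for the uncertainty of the solution it is compared with. Jin et al. (2021) developed it for offline RL, and Zhong et al. (2022) and Cui and Du (2022) for games. Zhang and Sandholm (2020) fill in unseen payoffs pessimistically to certify equilibria.

**Limited adaptivity.** Qiao and Wang (2024) learn Markov games in very few batches, with bounds that depend on the product of the two action counts. Theorem 5.1 shows that this product is unavoidable with few batches. Haghtalab et al. (2025) study rounds versus samples in multi-distribution learning, where one sample is informative about all actions of one player at once.

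**Comparison with Karmarkar et al. (2026).** That work solves a matrix game with $\tilde O(\varepsilon^{-2/3})$ exact matrix-vector products, each of which may touch all $n^2$ entries. PBH has fewer sequential stages and does not read the whole matrix. It reads many rows and columns per stage, so it does not improve the total number of products. Both methods rest on entropic proximal steps. Trading the length of such a step against the distance it moves goes back to Monteiro and Svaiter (2010). Our contribution is to show that pessimism realizes a step of length about $\varepsilon^{-1/2}$ from one small batch.

## 2 Preliminaries

### 2.1 Zero-Sum Games and Performance Metric

Let $A\in[-1,1]^{n_1\times n_2}$ with $n_1,n_2\le n$, and let $\varepsilon\in(0,1]$. A pair of mixed strategies $(x,y)$ is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if
$$\max_i (Ay)_i-\min_j (A^\top x)_j\le\varepsilon .$$

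### 2.2 Batched Data Collection

Each entry $(i,j)$ has a distribution on $[-1,1]$ with mean $A_{ij}$, and a query returns an independent draw from it. Queries are *exact* if they always return $A_{ij}$. In each *round* the algorithm submits a list of queries and then receives all the answers.

With noise, $\Omega(n/\varepsilon^2)$ queries are needed however many rounds are allowed. Indeed, a game with one column is a best-arm problem (Mannor and Tsitsiklis, 2004).

### 2.3 Symmetrization

We treat both players at once, following Gale et al. (1950). Let $B_{ij}=(A_{ij}+3)/4\in[\frac12,1]$, $N=n_1+n_2+1$, $\gamma=\varepsilon/64$, and
$$M=\begin{pmatrix}0&B&-\mathbf 1\\-B^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}\in[-1,1]^{N\times N}.$$
Then $M^\top=-M$, and a query to $M$ costs at most one query to $A$.

**Lemma 2.1.** *If $U=(x,y,t)\ge0$ is nonzero and $MU\le\gamma\|U\|_1\mathbf 1$, then $(x/\|x\|_1,\,y/\|y\|_1)$ is an $\varepsilon$-NE of $A$.*

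*Proof.* Normalize so that $\|U\|_1=1$, and put $X=\|x\|_1$ and $Y=\|y\|_1$. The hypothesis says that $By\le(t+\gamma)\mathbf 1$, $B^\top x\ge(t-\gamma)\mathbf 1$ and $X\le Y+\gamma$. Hence $Y\le2(t+\gamma)$ and $t\le X+\gamma$. Since $X+Y+t=1$, we get $X,Y\ge1/5$ and $t\le1.2X$. The duality gap in $B$ is at most
$$\frac{t+\gamma}{Y}-\frac{t-\gamma}{X}=\frac{t(X-Y)}{XY}+\frac\gamma X+\frac\gamma Y\le16\gamma .$$
The gap in $A$ is four times as large. ∎

### 2.4 Additional Notation

Let $p$ be the allowed failure probability, and set $\Lambda=C_0\log(2n/(\varepsilon p))$. The letters $C$ and $c$ denote absolute constants. We choose $C_0$ last, so large that each fixed polynomial in $n,1/\varepsilon,1/p,\Lambda$ arising below is at most $e^{\Lambda/8}$. The notation $\tilde O$ hides powers of $\Lambda$.

The probability simplex is $\Delta_N$. A centered random variable $\xi$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{t\xi}\le e^{t^2\sigma^2/2}$ for all $t$. For $z\in\Delta_N$ and $u\in\mathbb R_+^N$, define
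$$\Phi_z(u)=\sum_i z_i\exp\big((Mu)_i-\gamma\|u\|_1\big).$$

## 3 Pessimistic Batched Hedge

PBH builds the vector $U$ of Lemma 2.1 as a sum of increments. As in Hedge (Freund and Schapire, 1997), each row carries a weight that is exponential in its current violation. If $z$ is the normalized weight vector, an increment $u$ multiplies the total weight by $\Phi_z(u)$. The task of one batch is to make this factor small.

**Definition 3.1.** A *$(g,R)$-step* is a one-round procedure with the following property. Given $z\in\Delta_N$ with $\min_i z_i\ge e^{-\Lambda}$, it returns $u\ge0$ with $\|u\|_1\le R$, and
$$\mathbb E[\mathbb 1_{\mathcal E}\,\Phi_z(u)]\le e^{-g}$$
for some event $\mathcal E$ of probability at least $1-e^{-\Lambda/2}$.

**Algorithm 1 (PBH).** Given a $(g,R)$-step, set $T=\lceil2\Lambda/g\rceil$, $s'=\lceil2\Lambda TR^2\rceil$ and $w=\mathbf 1$. For $t=1,\dots,T$:

1. Set $z=(1-Ne^{-\Lambda})\,w/\|w\|_1+e^{-\Lambda}\mathbf 1$.
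2. *(One round.)* Run the step on $z$ to obtain $u_t$.
3. *(One round.)* For each $i$, query $M_{ij}$ at $s'$ independent columns $j\sim u_t/\|u_t\|_1$. Let $\hat a_{t,i}$ be $\|u_t\|_1$ times the mean answer, or $0$ if $u_t=0$.
4. Update $w_i\leftarrow w_i\exp(\hat a_{t,i}-\gamma\|u_t\|_1)$.

Output the strategies that Lemma 2.1 associates with $U=\sum_t u_t$.

**Proposition 3.2.** *If $e^{-\Lambda/4}\le g\le\Lambda$, then PBH outputs an $\varepsilon$-NE with probability at least $1-p$ in $O(\Lambda/g)$ rounds. Line 3 makes $O(NT+N\Lambda^3R^2/g^2)$ queries in total.*

*Proof.* See Appendix A. ∎

Sampling rows from $z$ is not enough to estimate $\Phi_z(u)$, because an unsampled row of tiny weight may have a huge exponent. We exclude this with a pessimistic constraint on every row.

**Step A (exact queries).** Fix $b\in[2,\Lambda]$, and set
$$g=\frac b{12}\sqrt{\frac{\gamma b}{\Lambda}},\qquad R=\frac{2g}\gamma,\qquad s=\lceil Ce^{4b}\Lambda^2/\gamma^2\rceil .$$
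Draw rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ independently from $z$, and query them in full. Let $\overline M$ equal $M$ on the sampled columns and $1$ elsewhere. Return a solution of
$$\min_{u\ge0}\ \frac1s\sum_{k=1}^s\exp\big((Mu)_{i_k}-\gamma\|u\|_1\big)\quad\text{subject to}\quad \|u\|_1\le2R,\quad \overline Mu\le b\mathbf 1. \tag{1}$$

Since $M$ contains both $B$ and $-B^\top$, the matrix $\overline M$ overestimates the payoffs for the minimizing player and underestimates them for the maximizing player. These play the role of the two estimates in Zhong et al. (2022).

*Remark 3.3 (Running time).* Program (1) and program (2) below are convex and have polynomial size. Solving them to a small inverse-polynomial accuracy changes $g$ by at most a constant factor, so PBH runs in polynomial time.

**Theorem 3.4.** *Let $\delta\in(0,1)$. An $\varepsilon$-NE can be found with probability at least $1-1/n$ in $O(\delta^{-3/2}\varepsilon^{-1/2})$ rounds, using $O_\delta(n^{1+\delta}\varepsilon^{-5/2})$ exact queries.*

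*Proof.* See Appendix B, which analyzes PBH with Step A. ∎

## 4 Sufficiency: About $\varepsilon^{-1/2}$ Rounds

### 4.1 An Increment with Low Relative Uncertainty

The matrix $\overline M$ may be wrong almost everywhere. All we need is one good increment that puts little weight on columns that are poorly covered by $z$. A regularized equilibrium supplies it.

**Lemma 4.1 (Comparator).** *Let $z\in\Delta_N$ satisfy $\min_i z_i\ge e^{-\Lambda}$, and let $0<b\le\Lambda/2$ and $g>0$. There are $y\in\Delta_N$ and $0<\eta\le g/\gamma$ such that, with $\alpha=\eta(My-\gamma\mathbf 1)$ and $\kappa=\mathrm{KL}(y\|z)$,*
$$\text{(a) }\ \eta My\le b\mathbf 1,\qquad \text{(b) }\ \sum_i z_ie^{2\alpha_i}\le e^{-2g},\qquad \text{(c) }\ \eta\kappa\le\frac{\Lambda g^2}{\gamma b}.$$

*Proof.* Let $\theta_0=b/\Lambda$ and $\lambda=g/(\gamma\theta_0)$. By Brouwer's theorem there is $y\in\Delta_N$ with
$$y_i=z_ie^{a_i}/Z,\qquad a=\lambda My,\qquad Z=\sum_i z_ie^{a_i}.$$
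Skew-symmetry gives $\langle y,a\rangle=0$, so $\kappa=-\log Z$. In particular $Z\le1$, and therefore $a_i\le\Lambda$ for all $i$.

Put $\theta=\min\{\theta_0,g/\kappa\}$ and $\eta=\theta\lambda\le g/\gamma$. Then $\eta My=\theta a\le b\mathbf 1$ and $\eta\kappa\le g\lambda$, which are (a) and (c). Since $2\theta\le1$, Jensen's inequality gives
$$\sum_i z_ie^{2\alpha_i}\le Z^{2\theta}e^{-2\gamma\eta}=e^{-2(\theta\kappa+\gamma\eta)}.$$
One of $\theta\kappa$ and $\gamma\eta$ equals $g$, which proves (b). ∎

The weight that $\eta y$ places on columns with $y_j>2z_j$ is $O(\eta\kappa)$. This weight is our analogue of relative uncertainty. By (c) it stays bounded for $g$ as large as $\sqrt{\gamma/\Lambda}$, which explains the exponent $1/2$. The algorithm never has to identify $y$.

### 4.2 Noisy Payoffs with the Optimal Number of Samples

Step A uses too many queries, and noise inside its exponential would bias the objective. We make two changes.

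First, we charge uncertainty only for the *difference* between the increment and a multiple of $z$, in the spirit of Carmon et al. (2019). Second, we split the exponential into convex pieces. A piece with small slope is estimated from few rows measured precisely, and a piece with large slope from many rows measured roughly. This resembles multilevel Monte Carlo (Giles, 2008).

**Parameters.** Set
$$g=\frac1{100}\sqrt{\gamma/\Lambda},\qquad R=g/\gamma,\qquad L=\lceil\log_4(1/g)\rceil,\qquad m=\lceil1100\Lambda\rceil .$$
Let $s$ be the least multiple of $4^L$ above $C\Lambda^4\gamma^{-3/2}$, and let $\rho=40(L+1)\sqrt{\Lambda/s}$. For $0\le\ell\le L$, put $s_\ell=4^{-\ell}s$ and $m_\ell=4^\ell m$.

**The pieces.** Partition $[0,2]$ into
$$I_\ell=\{t:2^{-\ell-1}<|t-1|\le2^{-\ell}\}\quad(\ell<L),\qquad I_L=\{t:|t-1|\le2^{-L}\}.$$
Let $f_\ell(t)$ be the length of $I_\ell\cap[0,t]$, and let $\varphi_\ell(a)=\int_0^af_\ell(e^\tau)\,d\tau$. Then $\sum_\ell f_\ell(t)=\min\{t,2\}$, so $1+\sum_\ell\varphi_\ell(a)=e^a$ for $a\le\log2$.

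**Step B (noisy queries).**

1. *Slots.* For each level $\ell$, create $s_\ell$ slots $k$. Give each an independent column $j_k\sim z$, a width $\beta_k=2^{-\ell}$ and a reference weight $\bar v_k=f_\ell(1)/s_\ell$. Also create one *spare* slot for each column $j\in[N]$, with $j_k=j$, $\beta_k=1$ and $\bar v_k=0$. Then $\|\bar v\|_1=1$. For a vector $v$ indexed by slots, write $u(v)=\sum_kv_ke_{j_k}$.
2. *Columns.* For each level-$\ell$ slot $k$ and each row $i$, let $\widehat M_{ik}$ be the mean of $m_\ell$ answers at $(i,j_k)$. On spare slots, set $\widehat M_{ik}=0$.
3. *Rows.* For each level $\ell$, form a list $\mathcal D_\ell$ of $s_\ell$ independent vectors $X$. To form one, draw $i\sim z$. For every slot $k$, let $X_k$ be the mean of $m_\ell$ fresh answers at $(i,j_k)$, minus $\gamma$.
4. *Pessimistic program.* Define
$$\Gamma(v,\eta)=\sum_k\beta_k|v_k-\eta\bar v_k|,\qquad \widehat\Phi(v,\eta)=1+\sum_{\ell=0}^L\frac1{s_\ell}\sum_{X\in\mathcal D_\ell}\varphi_\ell(\langle X,v\rangle)+\rho\big(1+\|v-\eta\bar v\|_1\big).$$
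Return $u(v)$ for a solution of
$$\min_{v\ge0,\ 0\le\eta\le R}\widehat\Phi(v,\eta)\quad\text{subject to}\quad\|v\|_1\le3R,\quad \|v\|_2\le1,\quad \max_i(\widehat Mv)_i+\Gamma(v,\eta)\le\tfrac12. \tag{2}$$

No query in Step B depends on the answer to another, so the step takes one round.

**Theorem 4.2.** *With probability at least $1-p$, PBH with Step B outputs an $\varepsilon$-NE. It uses $O(\Lambda^{3/2}\varepsilon^{-1/2})$ rounds and $\tilde O(n\varepsilon^{-2}+\varepsilon^{-7/2})$ noisy queries. The query bound is $\tilde O(n/\varepsilon^2)$ when $\varepsilon\ge n^{-2/3}$.*

*Proof.* See Appendix C. ∎

### 4.3 Consequences of Theorem 4.2

**Streaming.** One pass over the entries of $A$, in any order, answers one round of queries. A zero-sum game can thus be solved in $\tilde O(\varepsilon^{-1/2})$ passes while retaining $\tilde O(n\varepsilon^{-3/2})$ entries per pass.

**Corollary 4.3 (Markov Games).** *Consider a zero-sum Markov game with horizon $H$, $S$ states, rewards in $[0,1]$, and at most $n$ actions per player, where $n\ge(H^2/\varepsilon)^{3/2}$. Given a simulator, a policy pair with duality gap at most $\varepsilon$ can be found with high probability in $\tilde O(H^2\varepsilon^{-1/2})$ rounds with $\tilde O(H^5Sn/\varepsilon^2)$ samples. Here $\tilde O$ also hides powers of $\log(SH)$.*

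*Proof.* Let $\xi=\varepsilon/(4H)$ and $\widehat V_{H+1}=0$. For $h=H,\dots,1$, treat all states in parallel. Apply Theorem 4.2, after scaling by $1/H$, to find a $\xi$-NE of the stage game with payoffs $\mathbb E[r_h+\widehat V_{h+1}(s')]$. In one more round, estimate the payoff of this pair to within $\xi$ by an empirical mean $\widehat V_h(s)$. By backward induction, the value of a best response to either output policy is within $2(H-h+1)\xi$ of $\widehat V_h$. The duality gap is at most $4H\xi$. ∎

## 5 Necessity: About $\varepsilon^{-1/2}$ Rounds

With fewer rounds, adaptivity saves at most a constant factor over reading the whole matrix.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le r\le c\min\{\varepsilon^{-1/2},n\}$. Suppose that a randomized $r$-round algorithm makes at most $Q$ queries and, on every game with at most $n$ actions per player, outputs an $\varepsilon$-NE with probability at least $1/2$. If queries are exact, then $Q\ge cn^2$. If the algorithm works for noisy queries, then $Q\ge cn^2/(r^4\varepsilon^2)$.*

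*Proof.* See Appendix D. ∎

This makes both upper bounds tight.

- Fix $\delta\in(0,1)$ and let $n$ be large relative to $1/\varepsilon$. The least number of rounds achievable with $n^{1+\delta}$ exact queries is $\Theta_\delta(\varepsilon^{-1/2})$, with no logarithmic factor.
- For every $\varepsilon\ge n^{-1/2}$, the least number of rounds achievable with $\tilde O(n/\varepsilon^2)$ noisy queries is $\tilde\Theta(\varepsilon^{-1/2})$.

## 6 Conclusion

Solving a zero-sum game without reading a constant fraction of it takes about $\varepsilon^{-1/2}$ rounds, and this many rounds already permit the optimal sample complexity up to logarithms. The reason is that a pessimistic update needs coverage of only one regularized equilibrium. When that equilibrium is far from the sampling distribution, the distance itself yields progress.

Two points remain open. We have not determined the logarithmic factor in the number of rounds at a budget of $\tilde O(n/\varepsilon^2)$. For noisy payoffs with $\varepsilon\ll n^{-1/2}$, our lower bound at that budget is $\tilde\Omega(n^{1/4})$ rounds, and we do not match it.

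## Appendix A. Proof of Proposition 3.2

Given the past and $u_t$, the error $\hat a_{t,i}-(Mu_t)_i$ has variance proxy $R^2/s'$. Also $w/\|w\|_1\le z/(1-Ne^{-\Lambda})$. So iteration $t$ multiplies $\|w\|_1$, in conditional expectation, by at most
$$\frac{e^{R^2/(2s')}}{1-Ne^{-\Lambda}}\,\Phi_z(u_t)\le e^{g/2}\,\Phi_z(u_t).$$

Let $\mathcal G$ be the intersection of the $T$ events from Definition 3.1. By iterating this bound, the final weights satisfy
$$\mathbb E[\mathbb 1_{\mathcal G}\|w\|_1]\le Ne^{-gT/2}\le Ne^{-\Lambda}.$$
By Markov's inequality, $\|w\|_1\le1/e$ except with probability $Te^{-\Lambda/2}+eNe^{-\Lambda}$. In that case $U\ne0$, and $\sum_t\hat a_{t,i}\le\gamma\|U\|_1-1$ for every $i$.

The accumulated error $(MU)_i-\sum_t\hat a_{t,i}$ has variance proxy $TR^2/s'\le1/(2\Lambda)$. It is therefore at most $1$ for all $i$, except with probability $Ne^{-\Lambda}$. The failure probabilities sum to at most $p$, and otherwise Lemma 2.1 applies. Line 3 makes $NTs'$ queries, which gives the stated count. ∎

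## Appendix B. Proof of Theorem 3.4

We first show that Step A is a $(g,2R)$-step. Let $\xi=8e^b(2R+1)\sqrt{\Lambda/s}$. Since $(2R+1)/g=4/\gamma+1/g=O(\sqrt\Lambda/\gamma)$, the choice of $s$ ensures that $\xi\le e^{-b}g/4$.

**A feasible comparator.** Apply Lemma 4.1 with parameters $b/3$ and $2g$. With the Cauchy–Schwarz inequality, it gives $y$ and $\eta\le R$ such that
$$\eta My\le\tfrac b3\mathbf 1,\qquad\Phi_z(\eta y)\le e^{-2g},\qquad\eta\kappa\le b^2/12 .$$
Write $\kappa=\sum_jz_jh(y_j/z_j)$, where $h(t)=t\log t-t+1\ge0$. Let $J=\{j:y_j>e^bz_j\}$. Since $h(t)\ge t(b-1)\ge tb/2$ for $t>e^b$,
$$\eta\sum_{j\in J}y_j\le2\eta\kappa/b\le b/6 .$$

Define
$$\tilde u=\eta\sum_{j\in J}y_je_j+\frac\eta s\sum_{k:\,j_k\notin J}\frac{y_{j_k}}{z_{j_k}}e_{j_k},$$
so that $\mathbb E\tilde u=\eta y$. By Hoeffding's inequality, $\|\tilde u\|_1$ and all $(M\tilde u)_i$ are within $\xi$ of their means, except with probability $2(N+1)e^{-\Lambda}$. In that case $\|\tilde u\|_1\le2R$ and $\Phi_z(\tilde u)\le e^{-2g+2\xi}\le e^{-3g/2}$. Only the first sum in $\tilde u$ can use unsampled columns, so
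$$(\overline M\tilde u)_i\le(M\tilde u)_i+2\cdot\frac b6\le\frac b3+\xi+\frac b3\le b .$$
Thus $\tilde u$ is feasible for (1).

**Accuracy on feasible points.** Every feasible $u$ satisfies $Mu\le\overline Mu\le b\mathbf 1$. Apply Lemma E.1 to the sampled rows shifted by $-\gamma$, with $\varphi(a)=e^{\min\{a,b\}}$. Except with probability $2e^{-\Lambda}$, the objective of (1) is within $\xi$ of $\Phi_z$ on the whole feasible set. Since $b\ge3g/2$, the output satisfies
$$\Phi_z(u)\le e^{-3g/2}+2\xi\le e^{-3g/2}(1+g/2)\le e^{-g}.$$

**Counting.** If $\varepsilon<1/n$, reading the whole matrix meets the stated bounds. Otherwise take $p=1/n$ and $b=\max\{2,(\delta/8)\log n\}$, so that $\Lambda/b=O(1/\delta)$. Proposition 3.2 gives
$$O\big((\Lambda/b)^{3/2}\gamma^{-1/2}\big)=O(\delta^{-3/2}\varepsilon^{-1/2})$$
rounds. The number of queries is $O(TNs+N\Lambda^3/\gamma^2)=O_\delta(n^{1+\delta}\varepsilon^{-5/2})$. ∎

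## Appendix C. Proof of Theorem 4.2

It suffices to show that Step B is a $(g/4,3R)$-step. Proposition 3.2 then gives $T=O(\Lambda^{3/2}\varepsilon^{-1/2})$. Each step makes $O(Lsm(N+s))$ queries with $s=\tilde O(\varepsilon^{-3/2})$, and line 3 makes $\tilde O(N/\varepsilon^2)$ queries in total.

Since $L+1\le\Lambda$ and $4^L<4/g$, the choice of $s$ ensures that
$$\sigma^2:=\frac{4(L+1)R^2}s\le\frac{4^{-L}}m,\qquad\rho(1+\sqrt R)\le\frac g8. \tag{3}$$
The properties of $\varphi_\ell$ that we use are listed in Lemma E.2.

### C.1 The Program Is Pessimistic

By Hoeffding's inequality, $|\widehat M_{ik}-M_{ij_k}|\le\beta_k$ fails with probability at most $2e^{-m/2}$, and never on a spare slot. Since $R^2\|\bar v\|_2^2\le\sigma^2\le1/m$, the bound
$$R\,\Big|\sum_k\bar v_k(\widehat M_{ik}-M_{ij_k})\Big|\le0.1$$
fails with probability at most $2e^{-m/200}$. Let $\mathcal E_1$ be the event that all these bounds hold. On $\mathcal E_1$, for all $v$, all $\eta\in[0,R]$ and all $i$,
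$$|(\widehat Mv)_i-(Mu(v))_i|\le\Gamma(v,\eta)+0.1 . \tag{4}$$
Hence every feasible point of (2) has
$$\alpha_i(v):=(Mu(v))_i-\gamma\|v\|_1\le0.6<\log2 .$$

Condition on the columns $j_k$, and let $\tilde\varphi_\ell(a)=\varphi_\ell(\min\{a,1\})$. Apply Lemma E.1 with $K=2^{1-\ell}$ to each level $\ell$, each center $\eta'\bar v$ with integer $\eta'\in[0,R]$, and each integer radius in $[1,4R+2]$. Let $\mathcal E_2$ be the event that all these conclusions hold. For a feasible point, choose $\eta'=\lfloor\eta\rfloor$ and radius $\lceil\|v-\eta\bar v\|_1\rceil+1$. Since $\tilde\varphi_\ell\le\varphi_\ell$, on $\mathcal E_2$ we have
$$\mathbb E\tilde\varphi_\ell(\langle X,v\rangle)\le\frac1{s_\ell}\sum_{X\in\mathcal D_\ell}\varphi_\ell(\langle X,v\rangle)+32\sqrt{\Lambda/s}\,\big(1+\|v-\eta\bar v\|_1\big),$$
where the expectation is over a fresh level-$\ell$ vector $X$.

Given its row $i$, the variable $\langle X,v\rangle-\alpha_i(v)$ has variance proxy $\|v\|_2^2/m_\ell\le1/m$. Thus
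$$\mathbb E(\langle X,v\rangle-1)_+\le\int_{0.4}^\infty e^{-mt^2/2}\,dt\le e^{-\Lambda}.$$
By Jensen's inequality,
$$\sum_iz_i\varphi_\ell(\alpha_i(v))\le\mathbb E\varphi_\ell(\langle X,v\rangle)\le\mathbb E\tilde\varphi_\ell(\langle X,v\rangle)+2e^{-\Lambda}.$$
Summing over $\ell$ and using the definition of $\rho$, we obtain on $\mathcal E_1\cap\mathcal E_2$
$$\Phi_z(u(v))\le\widehat\Phi(v,\eta)\quad\text{for every feasible }(v,\eta). \tag{5}$$

### C.2 The Comparator Is Feasible

Apply Lemma 4.1 with parameters $1/10$ and $g$. From now on, $y,\eta,\alpha,\kappa$ denote the objects it provides. They satisfy $\eta\le R$, $\eta My\le0.1\cdot\mathbf 1$ and $\eta\kappa\le10^{-3}$. Also $\eta4^{-L}\le Rg\le10^{-3}$.

Put $t_j=y_j/z_j$, and define
$$v^\circ_k=\begin{cases}\eta f_\ell(t_{j_k})/s_\ell&\text{for a level-}\ell\text{ slot},\\ \eta z_j(t_j-2)_+&\text{for the spare slot of column }j.\end{cases}$$
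Then $\mathbb Eu(v^\circ)=\eta y$ and $\|v^\circ\|_1\le3R$.

Let $q(t)=(\min\{t,2\}-1)^2+(t-2)_+$. We have $q\le3h$. On $[0,2]$ this follows from the standard bound $h(t)\ge3(t-1)^2/(2t+4)$, and beyond $2$ it follows from convexity of $h$. So $\sum_jz_jq(t_j)\le3\kappa$. In particular,
$$\|v^\circ\|_2^2\le\sigma^2+(3\eta\kappa)^2\le1 .$$

For $\ell<L$, every $t'\in I_\ell$ satisfies $2^{-\ell}\le2|t'-1|$. Integrating between $1$ and $\min\{t,2\}$ gives
$$\sum_{\ell=0}^L2^{-\ell}|f_\ell(t)-f_\ell(1)|\le(\min\{t,2\}-1)^2+4^{-L}.$$
Therefore $\mathbb E\Gamma(v^\circ,\eta)\le\eta(3\kappa+4^{-L})\le0.004$.

Consider the quantities $\Gamma(v^\circ,\eta)$, $(Mu(v^\circ))_i$ and $\alpha_i(v^\circ)$. To each of them, a level-$\ell$ slot contributes an independent term lying in an interval of length $2R\,2^{1-\ell}/s_\ell$. After centering, each therefore has variance proxy $\sigma^2\le1/m$.

Let $\mathcal E_3$ be the event that $\Gamma(v^\circ,\eta)$ and all $(Mu(v^\circ))_i$ exceed their means by at most $0.05$. It fails with probability at most $(N+1)e^{-m/800}$. On $\mathcal E_1\cap\mathcal E_3$, inequality (4) gives
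$$(\widehat Mv^\circ)_i+\Gamma(v^\circ,\eta)\le0.15+2(0.054)+0.1<\tfrac12 .$$
So $(v^\circ,\eta)$ is feasible for (2).

### C.3 The Comparator Has a Small Objective

We now take expectations over all the randomness of the step. Let $X$ be a level-$\ell$ vector drawn from row $i$, and write $\langle X,v^\circ\rangle=\alpha_i+\xi$. Given $i$, the variable $\xi$ is centered. By (3), its variance proxy is $\sigma^2+1/m_\ell\le2\cdot4^{-\ell}/m$.

The Taylor remainder $\varphi_\ell(\alpha_i+\xi)-\varphi_\ell(\alpha_i)-\varphi_\ell'(\alpha_i)\xi$ is at most $\xi^2$, so its mean is at most $2\cdot4^{-\ell}/m$. If $\ell<L$ and $|\alpha_i|\le2^{-\ell-3}$, the remainder vanishes unless $|\xi|>2^{-\ell-3}$. Its mean is then at most
$$\big(\mathbb E\xi^4\cdot2e^{-m/256}\big)^{1/2}\le e^{-\Lambda}.$$
The levels with $|\alpha_i|>2^{-\ell-3}$ satisfy $\sum4^{-\ell}\le86\min\{\alpha_i^2,1\}$. Summed over all levels, the mean remainder for row $i$ is therefore at most
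$$\frac{172}m\min\{\alpha_i^2,1\}+\frac{2g}m+Le^{-\Lambda}\le\frac16\min\{\alpha_i^2,1\}+\frac g8. \tag{6}$$

The comparator has enough slack to pay for this bias. We have
$$e^a=\tfrac12(1+e^{2a})-\tfrac12(e^a-1)^2,\qquad (e^a-1)^2\ge\tfrac13\min\{a^2,1\}.$$
Together with Lemma 4.1(b), these give
$$\sum_iz_ie^{\alpha_i}\le1-\frac g2-\frac16\sum_iz_i\min\{\alpha_i^2,1\}. \tag{7}$$

Finally, the differences $f_\ell(t)-f_\ell(1)$ have the same sign for all $\ell$. By Pinsker's inequality,
$$\mathbb E\|v^\circ-\eta\bar v\|_1=\eta\|y-z\|_1\le\sqrt{2\eta\cdot\eta\kappa}\le\sqrt R .$$
Since $\alpha_i<\log2$, this bound together with (3), (6) and (7) yields
$$\mathbb E\,\widehat\Phi(v^\circ,\eta)\le1-g/4 .$$

Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. By a union bound, it fails with probability at most $e^{-\Lambda/2}$. On $\mathcal E$, inequality (5) and optimality show that the output $u$ satisfies $\Phi_z(u)\le\widehat\Phi(v^\circ,\eta)$. Moreover $\widehat\Phi\ge0$ always, because $\sum_\ell\inf\varphi_\ell=-1$. Hence
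$$\mathbb E[\mathbb 1_{\mathcal E}\Phi_z(u)]\le1-g/4\le e^{-g/4}.\qquad∎$$

## Appendix D. Proof of the Lower Bound

We hide a chain of difference constraints, as in lower bounds for convex optimization (Nesterov, 2004), inside a pointer-chasing problem (Nisan and Wigderson, 1993).

### D.1 Construction of the Game

Set
$$d=n-1,\qquad K=4e^8,\qquad D=\lceil10Kr\rceil,\qquad\varepsilon_0=\frac1{16(D+1)^2},\qquad\sigma=\frac\varepsilon{\varepsilon_0}.$$
For small $c$ we have $\sigma\le1/2$. Let $\pi$ be a uniformly random permutation of $[d]$. Define a matrix $G$ with rows $[d]$ and columns $\{0\}\cup[d]$ by
$$G_{i0}=\mathbb 1\{i=1\}-\sqrt{\varepsilon_0},\qquad G_{ij}=\mathbb 1\{i=\pi(j)\}-\mathbb 1\{i=j\}\quad(j\ge1).$$
The game is $A=\sigma G$. Noisy answers take the values $\pm1$.

**Lemma D.1.** *Every $\varepsilon$-NE $(x,y)$ of $A$ satisfies $x_{\pi^k(1)}\ge\frac1{8(D+1)}$ for $0\le k\le D$.*

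*Proof.* Go once around the cycle through $1$, giving row $\pi^k(1)$ mass $(\sqrt{\varepsilon_0}-k\varepsilon_0)_+$. This uses mass at most $\sqrt{\varepsilon_0}+1/2\le1$. Spread the remainder uniformly over all rows. The resulting strategy earns at least $-\varepsilon_0$ against every column of $G$, so the value of $G$ is at least $-\varepsilon_0$.

The pair $(x,y)$ is an $\varepsilon_0$-NE of $G$, so $x$ earns at least $-2\varepsilon_0$ against every column. That is, $x_1\ge\sqrt{\varepsilon_0}-2\varepsilon_0$ and $x_{\pi(j)}\ge x_j-2\varepsilon_0$. Hence $x_{\pi^k(1)}\ge\sqrt{\varepsilon_0}-2(D+1)\varepsilon_0=\frac1{8(D+1)}$. ∎

### D.2 A Revealing Process

By fixing its random choices, we may assume that the algorithm is deterministic and succeeds with probability at least $1/2$ over $\pi$ and the answers. We generate the answers by a process that reveals additional information. It uses the following terms.

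- To *inspect* an entry $(i,j)$ with $j\ge1$ is to reveal whether $\pi(j)=i$. The outcome is a *hit* or a *miss*.
- To *expose* column $j$, or row $\pi(j)$, is to reveal the edge $j\to\pi(j)$. A row or column in $[d]$ is *free* until its edge is exposed.
- The *frontier* is the first of $1,\pi(1),\pi^2(1),\dots$ whose column is free.

Each round has two phases.

1. Answer the queries outside the frontier column one at a time. Only uninspected entries with a free row and a free column carry new information. An exact query to such an entry is an inspection. For noisy queries, let $Z_{ij}$ be the log-likelihood ratio of the answers at that entry for $\pi(j)=i$ against $\pi(j)\ne i$, and inspect the entry as soon as $|Z_{ij}|\ge1$. A hit exposes its edge. A free row or column is also exposed as soon as it contains at least $d/8$ misses.
2. Expose the frontier column, and then answer its queries.

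The process *aborts* if $d/4$ edges have been exposed, if a row exposure in phase 1 reveals the edge of the frontier column, or if the cycle through $1$ closes.

Let $\bar Q$ be the expected number of inspections. For exact queries, $\bar Q\le Q$, and we set $Z_{ij}=0$. A noisy answer changes $Z_{ij}$ by at most $2\sigma$. Given $\pi$, the mean change is, up to sign, a KL divergence of size at most $\sigma^2$. While $|Z_{ij}|<1$, each answer therefore increases $Z_{ij}^2$ by at most $6\sigma^2$ in expectation. Hence
$$\bar Q\le6\sigma^2Q\quad\text{for noisy queries.} \tag{8}$$

**Lemma D.2.** *At any time before an abort, for any free row $i$ and free column $j$, the conditional probability that $\pi(j)=i$ is at most $K/d$.*

*Proof.* The posterior is supported on the permutations that agree with the exposed edges and avoid the misses. Their weights are proportional to $\prod_{j'\text{ free}}\exp(Z_{\pi(j')j'})$, and every exponent has absolute value at most $2$.

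Take such a $\pi$ with $\pi(j)=i$. There are at least $3d/4$ free columns, and row $i$ and column $j$ each contain at most $d/4$ misses. So for at least $d/4$ free columns $j'$, swapping the values $\pi(j)$ and $\pi(j')$ gives another consistent permutation $\pi'$. The weight of $\pi'$ is at least $e^{-8}$ times that of $\pi$. The pair $(\pi,j')$ is determined by $\pi'$, since $j'=\pi'^{-1}(i)$. Summing weights gives $\frac d4e^{-8}\Pr(\pi(j)=i)\le1$. ∎

### D.3 Proof of Theorem 5.1

**Aborts.** By Lemma D.2, the expected number of hits is at most $K\bar Q/d$. In expectation, at most $8\bar Q/d$ rows and at most $8\bar Q/d$ columns are exposed because of misses. Phase 2 exposes at most $r$ edges. By Markov's inequality and Lemma D.2, the three causes of an abort have total probability at most
$$\frac4d\Big(\frac{(K+16)\bar Q}d+r\Big)+\frac Kd\cdot\frac{8\bar Q}d+\frac{Kr}d .$$

**Movement of the frontier.** Unless the process aborts, the frontier moves only in phase 2. The exposed edges form vertex-disjoint paths and cycles. The free rows are the first vertices of these paths, where an isolated vertex counts as a path.

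If the frontier's edge lands at the start of another path $P$, the frontier advances by the number $|P|$ of its vertices. The expected advance in one round is thus at most $(K/d)\sum_P|P|\le K$. So the probability that there is no abort and the total advance reaches $D$ is at most $Kr/D\le1/10$.

**The output.** In the remaining case, the final frontier is $\pi^k(1)$ for some $k<D$. By Lemma D.1, success requires its successor to be one of the at most $8(D+1)$ rows to which the output gives mass at least $\frac1{8(D+1)}$. By Lemma D.2, this has conditional probability at most $8(D+1)K/d$.

Altogether,
$$\frac12\le\frac1{10}+C\Big(\frac{\bar Q}{d^2}+\frac rd\Big).$$
For $r\le cn$ with $c$ small, this forces $\bar Q=\Omega(n^2)$, which is the claim for exact queries. For noisy queries, combine it with (8) and $\sigma=O(r^2\varepsilon)$. ∎

## Appendix E. Technical Lemmas

**Lemma E.1 (Uniform Convergence).** *Let $X_1,\dots,X_s$ be i.i.d. in $[-2,2]^q$, where $\log(2q)\le\Lambda$. Let $\varphi$ be $K$-Lipschitz with $|\varphi|\le K$, and fix $v_0\in\mathbb R^q$ and $B\ge1$. With probability at least $1-2e^{-\Lambda}$,*
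$$\sup_{\|v-v_0\|_1\le B}\Big|\frac1s\sum_{k=1}^s\varphi(\langle X_k,v\rangle)-\mathbb E\varphi(\langle X_1,v\rangle)\Big|\le8KB\sqrt{\Lambda/s}.$$

*Proof.* Use symmetrization, contraction and the Rademacher bound for an $\ell_1$ ball (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9 and 26.11). For each sign, the expected one-sided supremum is at most $4KB\sqrt{2\log(2q)/s}$. The center $v_0$ contributes only a term of mean zero. By McDiarmid's inequality, the supremum exceeds its mean by more than $K\sqrt{2\Lambda/s}$ with probability at most $e^{-\Lambda}$. ∎

**Lemma E.2 (The Pieces).** *Each $\varphi_\ell$ is convex, nondecreasing and $2^{1-\ell}$-Lipschitz, and its derivative is $2$-Lipschitz. It satisfies $|\varphi_\ell(a)|\le2^{1-\ell}$ for $a\le1$. For $\ell<L$, it is affine on $[-2^{-\ell-2},2^{-\ell-2}]$.*

*Proof.* We have $\varphi_\ell'(a)=f_\ell(e^a)\in[0,2^{1-\ell}]$, and $\varphi_\ell''(a)=e^a\mathbb 1\{e^a\in I_\ell\}\in[0,2]$ almost everywhere. This gives the first sentence.

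For $\ell\ge1$, the derivative vanishes below $-\log2$. For $\ell=0$, it is at most $e^a$. In both cases the bound on $|\varphi_\ell|$ follows by integration.

Finally, $|a|\le2^{-\ell-2}$ implies $|e^a-1|\le2^{-\ell-1}$, so $e^a\notin I_\ell$ when $\ell<L$. ∎
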